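\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\nul}{\nu_{\mathrm{local}}}
\newcommand{\Ql}{Q_{\mathrm{local}}}
\renewcommand{\labelitemi}{$\diamond$}

\title{A Short Proof of Local Violation Certification for\\
Linear Predict-Then-Optimize Pipelines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a forecast is passed to a linear program, a forecast error can turn an
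acceptable decision into one that breaks a rule. Birbil and Chi showed that
random testing is slow to detect such violations when they are rare, and that
under Gaussian errors one solve of the program gives their probability and
their distribution up to a controlled error. We give shorter, self-contained
proofs of both results. The sampling lower bound takes one chain of
inequalities. For the certificate, we observe that a direction improving the
basic solution at a perturbed input would also improve the original decision.
This replaces the appeal to duality, and one comparison of two events then
bounds the error in both the probability and the distribution. The hypotheses
are unchanged and the constants improve. We illustrate the bounds on an
economic dispatch problem.
\end{abstract}

\section{Introduction.}

Many operational decisions are made in two stages. A grid operator forecasts
load and then computes the cheapest dispatch; a distributor forecasts orders
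and then allocates stock. In such a \emph{predict-then-optimize pipeline}, an
error in the input passes through the optimizer and changes the decision. How
likely is the changed decision to break a rule, such as an emissions cap?
Which inputs make it do so?

\citet{BC} answer these questions with two main results.
\begin{enumerate}
\item \emph{A lower bound for random testing.} Detecting a violation rate
$\nu_0$ from independent samples takes $\Omega(1/\nu_0)$ of them. This is the
theorem in their Section~3.
\item \emph{A local certificate.} For a linear pipeline with Gaussian input
error, the violation rate is close to a normal tail probability, and the law
of a violating input is close to one that can be sampled directly. These are
the two propositions in their Section~5.
\end{enumerate}
In this paper, we prove both from first principles, together with the
accompanying moment formulas. We use no theorem of linear programming. Beyond
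elementary probability, we need only that linear images of Gaussian vectors
are Gaussian and that uncorrelated jointly Gaussian vectors are independent.

\paragraph{Related Work.}
The statements and the single-region strategy are due to \citet{BC}, and we
know of no other proof of their certificate as a whole. Its deterministic part
belongs to \emph{multiparametric linear programming} \citep{GN}: the solution
is affine on the region where one basis stays optimal. \citet{JTT},
\citet[Theorem~1]{DJT} and \citet{NMRB} apply this to dispatch under
uncertainty. The customary proof, which Birbil and Chi follow, carries a dual
solution from one right-hand side to another. We carry a feasible direction
the opposite way. Testing uniqueness of an optimum by feasible directions is
itself classical; see \citet{Man}.

A second line of work concerns \emph{conditioned Gaussian vectors}. The
half-space sampler below appears in \citet[Section~2.2]{OMC}. It rests on the
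residual construction of \citet{HR}; see also \citet{CCZ}. The moments of a
Gaussian cut by a plane go back to \citet{Tal}. We include the standard
proofs for completeness.

Two further ideas are borrowed. Our lower bound compresses the familiar
argument that a small sample may miss a rare set, used in learning theory by
\citet{BEHW} and also by Birbil and Chi. The effect of changing a conditioning
event is bounded, slightly more strongly than we need, in
\citet[Lemma~3.2]{BP}.

The individual tools are therefore known. Our contribution is a proof that
needs fewer of them:
\begin{itemize}
\item We derive the lower bound in one display, for every test, including
randomized tests that inspect the samples themselves.
\item We obtain optimality and uniqueness of the affine solution together,
without multipliers or reduced costs.
\item We deduce every error bound of the certificate from one comparison of
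events and one tail inequality. The bound for the rate improves by a factor
of two, and the bound for the distribution by a factor of four.
\end{itemize}

\section{Problem Setting.}

A pipeline maps an input $x\in\CX\subseteq\RR^p$ to a prediction $\theta(x)$
and then to a decision $z(x)$. The inputs whose decisions break a given rule
form a measurable \emph{violation set} $S$. Under an input distribution $P$,
the \emph{violation rate} is $P(S)$. When this is positive, the
\emph{violation distribution} is $P(\cdot\mid S)$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution
function. The total-variation distance between probability measures is
\[
\TV(Q,Q')=\sup_E\,\bigl(Q(E)-Q'(E)\bigr).
\]
Replacing $E$ by its complement changes the sign of the difference, so this
is symmetric and needs no absolute value.

\section{The Cost of Scenario Generation.}

A test sees $M$ independent inputs, with their violation labels, and must
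choose between $H_0$ (the rate is $0$) and $H_1$ (the rate is $\nu_0$). Both
hypotheses are possible only if $S$ and $\CX\setminus S$ are nonempty. In that
case a distribution with rate $\nu_0$ exists, for instance on two points.

\begin{theorem}[Sampling lower bound]\label{thm:lower}
Let $\nu_0\in(0,1/2]$ and $\delta\in(0,1/2)$. Let $P_1$ be any distribution
with violation rate $\nu_0$, and let $P_0:=P_1(\cdot\mid \CX\setminus S)$,
which has rate $0$. If a test, possibly randomized, errs with probability at
most $\delta$ under each of $P_0$ and $P_1$, then
\[
M\;\ge\;\frac{\log\bigl((1-\delta)/\delta\bigr)}{\nu_0\log4}
\;>\;\frac{\log\bigl(1/(2\delta)\bigr)}{2\nu_0}.
\]
\end{theorem}

\begin{proof}
Conditioned on missing $S$, a sample from $P_1$ is a sample from $P_0$. Hence
\[
\delta\;\ge\;\Pr\nolimits_{P_1}(\text{the test chooses }H_0)
\;\ge\;(1-\nu_0)^M(1-\delta)\;\ge\;4^{-M\nu_0}(1-\delta),
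\]
where the last step holds because the convex function $4^{-t}$ equals $1-t$
at $t=0$ and $t=1/2$. Take logarithms, and note that $1-\delta>1/2$ and
$\log4<2$.
\end{proof}

The rightmost quantity in the theorem is the threshold of \citet{BC}, so their
theorem is the contrapositive. The intermediate condition
$(1-\nu_0)^M(1-\delta)\le\delta$ is also sufficient for a test to exist:
choose $H_1$ if a violation is seen, and with probability $\delta$ otherwise.

\section{Linear Pipeline and Feasible Directions.}

From now on $\CX=\RR^p$, the prediction is $\theta(x)=Bx+b\in\RR^d$, and the
decision $z(x)$ solves
\begin{equation}\label{eq:lp}
\min_{z\in\RR^m}\ c^\top z\quad\text{subject to}\quad Az\le\theta(x).
\end{equation}
An input lies in $S$ when $w^\top z(x)\ge\gamma$. Inputs at which
\eqref{eq:lp} has no unique solution may be classified in any measurable way.
We fix a reference input $x_0$.

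\begin{assumption}[Unique non-degenerate optimum]\label{ass:lp}
At $x_0$, problem \eqref{eq:lp} has a unique optimal solution $z_0$. The set
$I$ of rows tight at $z_0$ has $m$ elements, and the submatrix $A_I$ is
invertible.
\end{assumption}

Keeping these rows tight defines a candidate solution at every input. Let
$\CX_0$ be the set of inputs at which the candidate is feasible:
\[
\hat z(x):=A_I^{-1}\theta_I(x)=C_0x+d_0,\qquad
\CX_0:=\{x: A\hat z(x)\le\theta(x)\}.
\]

\begin{lemma}[Feasible implies optimal]\label{lem:lp}
Under Assumption~\ref{ass:lp}, $\hat z(x)$ is the unique optimal solution of
\eqref{eq:lp} for every $x\in\CX_0$.
\end{lemma}

\begin{proof}
Let $\hat z(x)+u$ be feasible at $x$, with $u\ne0$. The rows in $I$ are tight
at $\hat z(x)$, so $A_Iu\le0$. The other rows are slack at $z_0$, so $z_0+tu$
is feasible at $x_0$ for small $t>0$. Since $z_0$ is the only optimum there,
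$c^\top u>0$.
\end{proof}

Put $a:=C_0^\top w$ and $b_0:=\gamma-w^\top d_0$, so that
$w^\top\hat z(x)-\gamma=a^\top x-b_0$. By the lemma, $S$ agrees on $\CX_0$
with the half-space
\[
H:=\{x: a^\top x\ge b_0\}.
\]

\section{The Violation Certificate.}

\subsection{Gaussian Model and Margins.}

Let $X$ have law $P:=\CN(x_0,\Sigma)$ with $\Sigma\succ0$, and write
$\nul:=P(S)$ and $\Ql:=P(\cdot\mid S)$. The formulas of \citet{BC} require
$a\ne0$, and we assume the same. Set
\[
s:=\sqrt{a^\top\Sigma a},\qquad
\alpha:=\frac{b_0-a^\top x_0}{s},\qquad
v:=\frac{\Sigma a}{s}.
\]
In their notation, $\alpha$ is the signed distance $d^*_\Sigma(x_0)$ and $v$ is
the direction $v^*$.

Among the inequalities defining $\CX_0$, those in $I$ hold identically and the
others hold strictly at $x_0$. Dropping the constant ones, and any redundant
ones if desired, leaves $\CX_0=\{x:n_j^\top x\le h_j,\ j=1,\dots,J\}$ with
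$J\le d-m$ and $n_j\ne0$. If $J=0$, then $S=H$ and all errors below vanish, so
we take $J\ge1$. Define
\[
\rho_j:=\frac{h_j-n_j^\top x_0}{\sqrt{n_j^\top\Sigma n_j}}>0,\qquad
\rho_{\min}:=\min_j\rho_j,\qquad
\eta:=\sum_{j=1}^J\Phi(-\rho_j)\le J\,\Phi(-\rho_{\min}).
\]

\begin{assumption}[Margin]\label{ass:margin}
For a given $\varepsilon_0\in(0,1)$, we have
$\rho_{\min}\ge\sqrt{2\log(J/\varepsilon_0)}$.
\end{assumption}

Assumptions \ref{ass:lp} and \ref{ass:margin} are the two assumptions of
\citet{BC}. We need one tail inequality. If $q\le r$ and $t\ge0$, then
$(r+t)^2-(q+t)^2\ge r^2-q^2$, so $\phi(r+t)\le e^{-(r^2-q^2)/2}\phi(q+t)$.
Integrating over $t\ge0$ gives
\begin{equation}\label{eq:tail}
\Phi(-r)\le e^{-(r^2-q^2)/2}\,\Phi(-q)\qquad\text{for } q\le r.
\end{equation}

\subsection{The Rate.}

\begin{proposition}[Closed-form rate]\label{prop:rate}
Under Assumption~\ref{ass:lp},
\[
|\nul-\Phi(-\alpha)|\;\le\;\eta\;\le\;\tfrac12Je^{-\rho_{\min}^2/2}.
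\]
Under Assumption~\ref{ass:margin}, the right-hand side is at most
$\varepsilon_0/2$.
\end{proposition}

\begin{proof}
Standardizing gives $P(H)=\Phi(-\alpha)$ and
$\Pr(n_j^\top X>h_j)=\Phi(-\rho_j)$. Since $S$ and $H$ agree on $\CX_0$, every
measurable set $E$ satisfies
\begin{equation}\label{eq:compare}
|P(E\cap S)-P(E\cap H)|\;\le\;P(\RR^p\setminus\CX_0)\;\le\;\eta.
\end{equation}
Take $E=\RR^p$, and bound $\eta$ by \eqref{eq:tail} with $r=\rho_{\min}$ and
$q=0$.
\end{proof}

\subsection{The Distribution and Its Sampler.}

\begin{proposition}[Sampler and its accuracy]\label{prop:sampler}
Let Assumption~\ref{ass:lp} hold. Draw $U$ uniformly from $(0,1)$ and,
independently, $W\sim\CN(0,\Sigma-vv^\top)$. Put
\begin{equation}\label{eq:sampler}
\tau:=\Phi^{-1}\bigl(\Phi(\alpha)+U(1-\Phi(\alpha))\bigr),\qquad
Y:=x_0+\tau v+W.
\end{equation}
\begin{enumerate}
\item[(i)] The law of $Y$ is exactly $P(\cdot\mid H)$.
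\item[(ii)] If $\nul>0$, then
\begin{equation}\label{eq:tv}
\TV\bigl(\Ql,P(\cdot\mid H)\bigr)\le\frac{\eta}{\max\{\nul,\Phi(-\alpha)\}}.
\end{equation}
This is at most $\varepsilon_0/(2\nul)$ under Assumption~\ref{ass:margin}, and
at most $Je^{-(\rho_{\min}^2-\alpha^2)/2}$ whenever $\alpha\le\rho_{\min}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The variable $T:=a^\top(X-x_0)/s$ is standard normal, and $\Cov(X,T)=v$.
Thus $R:=X-x_0-Tv$ is uncorrelated with $T$, hence independent of it, and has
the law of $W$. Conditioning $X=x_0+Tv+R$ on $\{X\in H\}=\{T\ge\alpha\}$
therefore changes only the law of $T$. It makes $\Phi(T)$ uniform on
$(\Phi(\alpha),1)$, as $\Phi(\tau)$ is.

(ii) Suppose that $P(S)\ge P(H)$; otherwise exchange the two sets. By
\eqref{eq:compare},
\[
P(E\mid S)-P(E\mid H)\le\frac{P(E\cap S)-P(E\cap H)}{P(S)}\le\frac{\eta}{P(S)}
\]
for every $E$, which is \eqref{eq:tv}. The two consequences follow from
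Proposition~\ref{prop:rate} and from \eqref{eq:tail} with $r=\rho_{\min}$ and
$q=\alpha$.
\end{proof}

Procedure \eqref{eq:sampler} is the sampler of \citet{BC}, whose truncated
variable is $a^\top x_0+s\tau$. Independent repetitions give i.i.d.\ samples.
Part (ii) also gives their margin criterion: for $\delta\in(0,1)$, the distance
is at most $\delta$ once $\rho_{\min}^2-\alpha^2\ge2\log(J/\delta)$.

As for cost, let $\Sigma=LL^\top$ with $L\in\RR^{p\times p}$ given. The formula
for $R$ shows that $L-v(a^\top L)/s$ is a factor of $\Sigma-vv^\top$, so the
setup and each sample take $O(p^2)$ operations. A factor of $\Sigma$ is also
implicit in the $O(p^2)$ setup of Birbil and Chi, because appending the column
$v$ to their factor of $\Sigma-vv^\top$ produces one.

\subsection{Statistics of the Certificate.}

\begin{corollary}[Moments and sensitivity]\label{cor:stats}
With $\lambda:=\phi(\alpha)/\Phi(-\alpha)$,
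\begin{align*}
\EE[X\mid X\in H]&=x_0+\lambda v, &
\Cov[X\mid X\in H]&=\Sigma-\lambda(\lambda-\alpha)vv^\top,\\
\EE[a^\top X-b_0\mid X\in H]&=s(\lambda-\alpha), &
\nabla_{x_0}\Phi(-\alpha)&=\phi(\alpha)\,a/s.
\end{align*}
\end{corollary}

The calculation is in the Appendix. \citet{BC} state these formulas after
identifying $S$ with $H$. We keep the sets apart because the formulas need not
be exact for $S$, as Section~\ref{sec:discussion} shows.

\section{An Application: The Dispatch Example Revisited.}

The dispatch example of \citet{BC} has five generators. In order of cost,
their unit costs are $(20,25,30,38,45)$, their capacities are
$(200,180,260,150,120)$, and their emission factors are
$(0.95,0.85,0.55,0.35,0.05)$. The outputs must sum to a demand $D$, which
under their data is normal with mean $500$ and variance $315.2$. The emissions
cap is $428.5$.

Subtracting $30$ from each unit cost shifts the objective by a constant and
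shows that $(200,180,120,0,0)$ is the unique optimum at $D=500$. The candidate
$\hat z=(200,180,D-380,0,0)$ passes through this optimum and keeps its tight
rows tight, including both halves of the balance equation. Our proofs use
non-degeneracy only to supply such an affine candidate, so they apply directly.

The candidate is feasible for $380\le D\le640$ and emits $409+0.55(D-500)$.
Hence $J=2$,
\[
\rho_{\min}=\frac{120}{\sqrt{315.2}}\approx6.76,\qquad
\alpha=\frac{19.5}{0.55\sqrt{315.2}}\approx1.997.
\]
By Proposition~\ref{prop:rate}, the violation rate is within
$1.3\times10^{-10}$ of $\Phi(-\alpha)\approx0.023$. By \eqref{eq:tv}, the
sampler is within $6\times10^{-9}$ of $\Ql$ in total variation.

\section{Discussion.}\label{sec:discussion}

\paragraph{What has been removed.}
The original proof of the certificate invokes the primal--dual criterion for
an optimal basis, builds a cone of right-hand sides, and pulls that cone back
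to input space. Lemma~\ref{lem:lp} replaces these steps. It also proves
uniqueness, which dual feasibility alone does not give and which is needed for
$w^\top z(x)$ to be independent of the solver.

The original then compares $S$ and $H$ through a third set, $S\cap\CX_0$, and
treats the conditional laws by perturbing a numerator and a normalizer
separately. Here \eqref{eq:compare} serves both purposes, and dividing by the
larger probability removes the normalizer estimate. The resulting maximum in
\eqref{eq:tv} also justifies the margin criterion without treating $\nul$ as
equal to $\Phi(-\alpha)$. Finally, \eqref{eq:tail} replaces both the Gaussian
tail bound and the Mills-ratio argument. We claim no simplification of
Proposition~\ref{prop:sampler}(i) or Corollary~\ref{cor:stats}.

\paragraph{What cannot be improved.}
Take $p=m=1$, $x_0=0$, $\Sigma=1$ and $0<\alpha\le\rho$. Maximize $z$ subject
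to $z\le x$ and $z\le2\rho-x$, and call $z\ge\alpha$ a violation. Then
\[
\CX_0=(-\infty,\rho],\qquad \eta=\Phi(-\rho),\qquad
H=[\alpha,\infty),\qquad S=[\alpha,2\rho-\alpha].
\]
The error in the rate is $\Phi(\alpha-2\rho)$, which equals $\eta$ at
$\alpha=\rho$. For $\alpha<\rho$, the distance in \eqref{eq:tv} is
$\Phi(\alpha-2\rho)/\Phi(-\alpha)$, whose ratio to the bound tends to one as
$\alpha\uparrow\rho$. Thus $\eta$ cannot be replaced by a smaller multiple of
itself in either estimate. For $\alpha<\rho$, the set $S$ is $H$ with an upper
tail removed, so $\EE[X\mid X\in S]<\lambda$. This holds however large $\rho$
is, and explains why Corollary~\ref{cor:stats} is stated for $H$.

\section{Conclusion.}

The sampling lower bound of Birbil and Chi follows by conditioning on a sample
that contains no violation. Their certificate follows from the fact that the
basic solution is the unique optimum wherever it is feasible. The violation
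set then differs from a half-space only where that solution is infeasible, and
the probability of this one event controls the error in both the rate and the
distribution.

\appendix
\begin{center}
\textbf{\large APPENDIX}
\end{center}

\noindent\textbf{Proof of Corollary~\ref{cor:stats}.}
Integrating $(-\phi)'=t\phi$ and $(-t\phi)'=(t^2-1)\phi$ over
$[\alpha,\infty)$ and dividing by $\Phi(-\alpha)$ gives $\EE\tau=\lambda$ and
$\EE\tau^2=1+\alpha\lambda$. By Proposition~\ref{prop:sampler}(i), the law of
$X$ given $X\in H$ is that of $x_0+\tau v+W$. Its mean is $x_0+\lambda v$, and
its covariance is
\[
(1+\alpha\lambda-\lambda^2)vv^\top+\Sigma-vv^\top
=\Sigma-\lambda(\lambda-\alpha)vv^\top.
\]
The third formula follows from the first, since $a^\top v=s$ and
$b_0-a^\top x_0=s\alpha$. By Lemma~\ref{lem:lp}, the set $I$, and hence $a$ and
$b_0$, stay the same when $x_0$ moves slightly. Thus
$\nabla_{x_0}\alpha=-a/s$, and the chain rule gives the fourth formula. \qed

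\end{document}
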